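# A Decidability Dichotomy for Hybrid Action Theories with Stratified Polynomial Rates and Boundedly Many Numeric Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression in the hybrid temporal situation calculus answers queries about a given sequence of actions. Planning and verification concern all sequences at once. We study these problems for theories with finitely many temporal fluents, each changing at a rate that is a context-dependent polynomial in the fluents of lower strata. Actions may switch the context any number of times, while actions that test or assign real values occur a bounded number of times. We classify such theories by the length of their chains of integration and by the number of context-dependent coefficients along a chain. The classification has a single obstruction: a chain of length three with two such coefficients. Below it, every sequence of context switches can be retimed so that time passes in only polynomially many situations and no final value changes. Nested reachability queries then regress to discrete queries and real arithmetic, and they are decidable when the discrete part of the theory is propositional or bounded. At the obstruction, plan existence is undecidable for one fixed theory with affine rates, no preconditions and no jumps.

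## 1 Introduction

Reiter's temporal situation calculus (SC) attaches a time to every action (Reiter 2001). Batusov, De Giacomo, and Soutchanski (2018) extend it with fluents that evolve inside a situation. The relational state selects a *context*, and the context selects the law that these fluents follow. When the laws are stratified, a query about a given action sequence regresses to a query about the initial situation. Those authors leave automated reasoning to future work, and they point to bounded action theories as a possible source of decidable cases.

The difficulty is the number of actions. Consider a cart with several throttle settings. The setting determines the acceleration, and it also determines the fuel spent per metre. Can the cart reach a given place, at a given time, having spent a given amount of fuel? For each sequence of settings, regression produces a sentence of real arithmetic. But if sequences of length one hundred all fail, a longer one might still succeed. The decidable fragment of Hofmann, Schupp, and Lakemeyer (2026) does not apply, since its only continuous quantities are clocks.

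In this paper we determine which patterns of dependency between fluents allow the search to stop. We consider stratified polynomial rates over finitely many temporal fluents. *Ordinary* actions change the relational state, and hence the rates, and may occur without limit. *Numeric* actions may also test and assign real values, and each query bounds their number. Some restriction of this kind is unavoidable, because freely repeated numeric actions simulate a counter machine even when all rates are zero.

A fluent is obtained by a chain of integrations, and each integration uses a coefficient that may or may not depend on the context. Call a theory *tame* if every chain has length at most two or has at most one context-dependent coefficient. The cart is tame. So are theories of arbitrary depth that mix the two kinds of chain. We prove three things.

First, in a tame theory with $m$ contexts and depth $D$, every sequence of ordinary actions can be retimed so that at most $4Dm^9$ situations have positive duration. The actions, their order, the total time and all final values stay the same. The bound is independent of the number of fluents, the coefficients and the time horizon.

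Second, in tame theories regression extends to nested reachability queries over ordinary actions. These queries are decidable when the relational part is propositional or bounded, and in the latter case the object domain is infinite. For propositional tame theories with affine rates, explicitly listed contexts and a unary bound on numeric actions, planning is PSPACE-complete, as it is without time.

Third, the smallest chain that violates tameness already makes planning undecidable. It has length three and two context-dependent coefficients, and the result holds for each of their three possible placements.

Section 2 recalls the background. Section 3 defines the theories and states the dichotomy, and Section 4 gives an example. Section 5 develops regression and proves decidability. Section 6 discusses earlier work. Section 7 proves undecidability, and Section 8 concludes. The Appendix proves the retiming theorem.

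## 2 Background

### 2.1 Situation Calculus

A *basic action theory* (BAT) consists of foundational axioms, unique name axioms for actions, an initial theory, precondition axioms and successor state axioms (SSAs); see Reiter (2001). Situations are built from $S_0$ by $do$. A formula is *uniform* in $s$ if, informally, it speaks only about the state in $s$.

In a *temporal BAT* (Batusov, De Giacomo, and Soutchanski 2018), every action $a$ occurs at $time(a)$, and $start(do(a,s))=time(a)$. Executing $a$ in $s$ requires $Poss(a,s)$ and $start(s)\le time(a)$, so a situation may have duration zero. A *temporal fluent* $f(t,s)$ has a *state evolution axiom* (SEA), which gives its value at time $t$ within $s$. Its value at $start(s)$ is held by an atemporal fluent $f_{init}(s)$ with its own SSA. The theory is *stratified* if the SEAs contain no cyclic dependency between temporal fluents.

We call a BAT *propositional* if it has finitely many ground actions and finitely many fluents, none with object arguments. A BAT is *bounded* if it entails a fixed bound on the number of tuples in each fluent in all executable situations. We use this term in the setting of De Giacomo, Lespérance, and Patrizi (2016), with infinitely many objects and no object functions other than constants. They prove that entailment of closed formulas of the first-order $\mu$-calculus $\mu\mathcal L_p$ from a bounded BAT is decidable, also under incomplete initial information. We need only the fragment built from uniform sentences by Boolean connectives, the next-step modality $\langle-\rangle$ and least fixpoints.

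### 2.2 Real and Integer Arithmetic

A *real formula* is a first-order formula over $(\mathbb R,+,\cdot,<)$ with rational constants. Truth of real sentences is decidable (Tarski 1951), and truth of existential ones is in PSPACE (Canny 1988).

By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993), there is a fixed finite system $\mathcal S$ of equations of the forms

$$n_a=1,\qquad n_a+n_b=n_c,\qquad n_an_b=n_c$$

in unknowns $n_1,\dots,n_\nu$ with the following property. Given $e\in\mathbb N$, it is undecidable whether $\mathcal S$ has a solution in $\mathbb N=\{0,1,\dots\}$ with $n_1=e$. This normal form is obtained by naming the subterms of a Diophantine equation.

## 3 Rate Theories

### 3.1 From Rates to State Evolution Axioms

A *rate theory* $\mathcal D$ is given by the following data.

1. A BAT $\mathcal D^-$ without time or real numbers, called the *skeleton*.
2. Mutually exclusive and jointly exhaustive *contexts* $\gamma_1(s),\dots,\gamma_m(s)$. These are uniform formulas of the skeleton with no free variable but $s$.
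3. Temporal fluents $\bar f=(f_1,\dots,f_d)$ and, for each $i$ and each context $q$, a *rate* $R_{i,q}\in\mathbb Q[f_1,\dots,f_{i-1}]$. A fluent with object arguments is represented by finitely many ground instances.
4. A finite set of distinct ground actions, called *numeric*. Each numeric action $b$ has a quantifier-free real formula $\rho_b(\bar f)$ as its *guard* and a rational polynomial map $U_b:\mathbb R^d\to\mathbb R^d$ as its *update*. All other actions are *ordinary*.
5. A real formula $\iota(\bar f)$ describing the values at $start(S_0)=0$.

Let $\Phi_q(\tau,\bar v)$ be the solution at time $\tau$ of the equations $\dot f_i=R_{i,q}$ with initial value $\bar v$. Integrating the equations in order shows that $\Phi_q$ is a computable polynomial map.

These data determine a stratified temporal BAT. Every action receives a time argument, which the axioms of the skeleton ignore. The SEAs are the coordinates of

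$$\bar f(t,s)=\bar y\ \leftrightarrow\ \bigvee_{q=1}^m\Big[\gamma_q(s)\wedge \bar y=\Phi_q\big(t-start(s),\bar f_{init}(s)\big)\Big].$$

For an ordinary action $a$, the SSAs say that $\bar f_{init}(do(a,s))=\bar f(time(a),s)$. A numeric action $b$ at time $t$ has the additional precondition $\rho_b(\bar f(t,s))$, and it sets $\bar f_{init}$ to $U_b(\bar f(t,s))$.

We use standard models, in which a timed action is a skeleton action paired with a real number. A model of $\mathcal D$ is therefore determined by a model of $\mathcal D^-$ and a vector satisfying $\iota$, and these can be chosen independently.

### 3.2 Queries

*Queries* are generated by

$$\Psi::=\alpha\mid\rho\mid\neg\Psi\mid\Psi\wedge\Psi\mid\exists z\,\Psi\mid\langle b\rangle\Psi\mid\Diamond\Psi .$$

Here $\alpha$ is a uniform sentence of the skeleton with its situation argument suppressed, $\rho$ is a real formula in $\bar f$ and real variables, $z$ is a real variable, and $b$ is a numeric action. A query is evaluated at a pair $(s,t)$ with $t\ge start(s)$.

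The query $\langle b\rangle\Psi$ holds if $b$ is possible at time $t$ and $\Psi$ holds immediately afterwards. The query $\Diamond\Psi$ holds if some sequence of $N\ge0$ ordinary actions is executable from $s$ at times $t\le t_1\le\dots\le t_N$, and $\Psi$ holds in the resulting situation at some time no earlier than $t,t_1,\dots,t_N$. There is no bound on $N$. For closed $\Psi$, we write $\mathcal D\models\Psi$ if $\Psi$ holds at $(S_0,0)$ in every model.

Safety is expressed by $\neg\Diamond\mathit{Bad}$, and recoverability by $\neg\Diamond\neg\Diamond\mathit{Goal}$. The existence of a plan with at most $K$ numeric actions is expressed by $\mathit{Plan}_K$, where

$$\mathit{Plan}_0=\Diamond \mathit{Goal},\qquad \mathit{Plan}_{K+1}=\Diamond\Big(\mathit{Goal}\vee\bigvee_b\langle b\rangle \mathit{Plan}_K\Big).$$

The language has no "until" operator, so it does not in general impose real constraints along the whole of a plan.

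### 3.3 Profiles and the Dichotomy

Write $R_{i,q}=\sum_\mu c_{i,\mu}(q)\,\mu$, where $\mu$ ranges over the monomials that occur in at least one context. The coefficient $c_{i,\mu}$ is *fixed* if it is the same in all contexts, and *switched* otherwise.

The *profiles* of $f_i$ are defined by recursion on $i$. The pair $(0,0)$ is a profile, standing for the initial value. Next, let $\mu=f_{j_1}\cdots f_{j_r}$ occur in the rate of $f_i$, where $r\ge0$ and factors may repeat. For each choice of profiles $(n_l,k_l)$ of the factors $f_{j_l}$, the pair

$$\Big(1+\sum_l n_l,\ \ \varepsilon+\sum_l k_l\Big)\tag{1}$$

is a profile of $f_i$, where $\varepsilon=1$ if $c_{i,\mu}$ is switched and $\varepsilon=0$ otherwise. Every profile $(n,k)$ satisfies $k\le n$.

For affine rates this has a simple reading. Draw an edge from $f_j$ to $f_i$ when $f_j$ occurs in the rate of $f_i$, and an edge from an extra source node to $f_i$ when that rate has a constant term. A profile records the length of a path and the number of switched edges on it.

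The *depth* $D$ of a theory is the largest $n$ in any of its profiles, raised to $2$ if it is smaller. The theory is *tame* if it has no profile with $n\ge3$ and $k\ge2$. A set $\Pi$ of profiles is *downward closed* if $(n,k)\in\Pi$ implies $(n',k')\in\Pi$ whenever $n'\le n$ and $0\le k'\le\min(k,n')$.

**Theorem 1 (Dichotomy).** *Let $\Pi$ be downward closed, and consider the rate theories whose profiles lie in $\Pi$ and whose skeleton is propositional or bounded.*

*(a) If $(3,2)\notin\Pi$, then $\mathcal D\models\Psi$ is decidable for these theories and all closed queries $\Psi$.*

*(b) If $(3,2)\in\Pi$, then for one fixed such theory, with affine rates and no numeric actions, $\mathcal D\models\Diamond\rho$ is undecidable for conjunctions $\rho$ of linear equations.*

*Proof.* In case (a), downward closure implies that all the theories are tame, so Corollary 1 in Section 5 applies. In case (b), $\Pi$ contains every profile with $n\le3$ and $k\le2$, so Theorem 4 in Section 7 applies. ∎

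Part (a) rests on the next theorem. A *schedule* is a word $q_1\dots q_N$ over $\{1,\dots,m\}$ together with durations $\tau_1,\dots,\tau_N\ge0$. It transforms an initial vector by applying $\Phi_{q_1}(\tau_1,\cdot),\dots,\Phi_{q_N}(\tau_N,\cdot)$ in turn.

**Theorem 2 (Retiming).** *Let $D\ge2$ and $B=4Dm^9$. For every schedule over $m$ contexts there is a schedule with the same word, the same total duration and at most $B$ nonzero durations, such that the following holds. In every tame rate theory with $m$ contexts and depth at most $D$, and from every initial vector, the two schedules produce the same final vector.*

*Proof.* See the Appendix. ∎

The new durations are chosen before the theory and the initial values. A single retiming thus serves any number of objects that share the $m$ contexts, even when their coefficients are unknown.

## 4 An Example

We extend the road intersection of Batusov, De Giacomo, and Soutchanski (2018). There are four incoming lanes $r$ with queue lengths $que_r$. The ordinary action $switch$ advances the lights through four phases. A queue decreases at a constant rate determined by the phase, unless the relational fluent $Empty(r)$ holds, in which case its rate is zero. A context consists of the phase and the four flags.

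The numeric action $empty(r)$ requires $\neg Empty(r)$, has guard $que_r=0$, makes $Empty(r)$ true and changes no real value. In the original model it is a natural action, which must occur as soon as it can. Since queues never grow, we obtain the same queue trajectories by adding $que_r\ge0$ to the goal. Every executable sequence has at most four numeric actions, so $\mathit{Plan}_4$ covers all plans, however often the lights switch.

Suppose that waiting cars emit fumes, that residents accumulate a dose of these fumes, and that time spent at a red light is recorded separately:

$$\frac{d\,\mathit{fumes}}{dt}=\sum_r que_r,\qquad \frac{d\,\mathit{dose}}{dt}=\mathit{fumes},\qquad \frac{d\,\mathit{redwait}}{dt}=\sum_{r\text{ facing red}}que_r .$$

The largest profiles of $que_r$, $\mathit{fumes}$, $\mathit{dose}$ and $\mathit{redwait}$ are $(1,1)$, $(2,1)$, $(3,1)$ and $(2,2)$. A clock has rate $1$ and profile $(1,0)$. The theory is tame. We can therefore decide whether the lanes can be cleared by a deadline with prescribed values of $\mathit{dose}$ and $\mathit{redwait}$.

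If the rate of $\mathit{dose}$ were $\mathit{redwait}$, its profile would be $(3,2)$. This particular instance might still be solvable, but by Theorem 1 no algorithm handles all theories with that profile.

## 5 Regression

We now regress through $\Diamond$, that is, through an unknown number of actions at unknown times. A *discrete query* is built from uniform sentences by Boolean connectives and the modalities $\langle b\rangle^-$ and $\Diamond^-$. These are read in the skeleton, without time or guards. Thus $\langle b\rangle^-A$ says that $b$ is possible and leads to $A$, and $\Diamond^-A$ says that some possibly empty executable sequence of ordinary actions leads to $A$.

A formula is *separated* if it has the form $\bigvee_i(A_i\wedge\rho_i)$, with discrete queries $A_i$ and real formulas $\rho_i$.

**Theorem 3.** *From a tame rate theory with an arbitrary skeleton and a query $\Psi$, one can compute a separated formula that is equivalent to $\Psi$ in every model and at every pair $(s,t)$ with $t\ge start(s)$.*

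*Proof.* We use induction on $\Psi$. Atoms are separated. Boolean combinations of separated formulas become separated in disjunctive normal form. The other three operators distribute over disjunction, so it suffices to apply them to $A\wedge\rho$. Two cases follow from the definitions:

$$\exists z\,(A\wedge\rho)\equiv A\wedge\exists z\,\rho,\qquad \langle b\rangle(A\wedge\rho)\equiv\langle b\rangle^-A\wedge\rho_b(\bar f)\wedge\rho(U_b(\bar f)).$$

For a word $w\in\{1,\dots,m\}^B$, define

$$\begin{aligned}
A_w&=\Diamond^-\big(\gamma_{w_1}\wedge\Diamond^-(\gamma_{w_2}\wedge\cdots\Diamond^-(\gamma_{w_B}\wedge\Diamond^-A)\cdots)\big),\\
\rho_w&=\exists\tau_1,\dots,\tau_B\ge0.\ \rho\big(\Phi_{w_B}(\tau_B,\cdots\Phi_{w_1}(\tau_1,\bar f)\cdots)\big).
\end{aligned}$$

We claim that

$$\Diamond(A\wedge\rho)\equiv\bigvee_w(A_w\wedge\rho_w).\tag{2}$$

Suppose that the left side holds. The situations along a witnessing sequence, with their contexts and their durations from time $t$ on, form a schedule. Retime it by Theorem 2. List the contexts of the situations that now have positive duration, or the first context if there are none. Pad the list to length $B$ by repeating its last entry with duration zero, and call the result $w$. The original action sequence witnesses $A_w$. The new durations witness $\rho_w$, because the final values are unchanged.

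Conversely, suppose that $A_w\wedge\rho_w$ holds. Execute the ordinary actions that witness $A_w$. Wait for $\tau_i$ time units in the situation chosen for $\gamma_{w_i}$, and let no other time pass. This is executable, since the preconditions and discrete effects of ordinary actions ignore time and real values. The final pair satisfies $A\wedge\rho$. ∎

**Corollary 1.** *Entailment of closed queries is decidable for tame rate theories over any class of skeletons for which entailment of discrete queries is decidable. This includes propositional and bounded skeletons, with incomplete information allowed in both the skeleton and $\iota$.*

*Proof.* Separate $\neg\Psi$ as $\bigvee_i(A_i\wedge\rho_i)$. The two components of a model are independent. Hence $\mathcal D\not\models\Psi$ if and only if, for some $i$, we have $\mathcal D^-\not\models\neg A_i$ and $\iota\wedge\rho_i$ is satisfiable over $\mathbb R$. Both conditions are decidable.

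For a propositional skeleton, discrete queries are evaluated on a finite graph. For a bounded skeleton, add for each numeric action $b$ a fluent $Last_b$ without object arguments, which is true exactly after $b$. The theory remains bounded. Then $\langle b\rangle^-A$ is $\langle-\rangle(Last_b\wedge A)$, and $\Diamond^-A$ is

$$\mu Z.\ A\vee\langle-\rangle\Big(Z\wedge\bigwedge_b\neg Last_b\Big).$$

The result quoted in Section 2.1 applies. ∎

Theorem 2 also gives a stopping rule for planners. Applying it between consecutive numeric actions shows that, in a tame theory, a plan with $K$ numeric actions needs at most $(K+1)B$ situations of positive duration.

**Corollary 2.** *Consider tame rate theories with a propositional skeleton, a completely specified rational initial state, and affine rates listed explicitly for each context. Given such a theory, a goal $\alpha\wedge\rho$ with $\rho$ quantifier-free, and $K$ in unary, deciding whether there is a plan with at most $K$ numeric actions is PSPACE-complete.*

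*Proof.* For affine rates, $D\le\max(d,2)$, so $B$ is polynomial in the input. Guess at most $K$ numeric actions, and a word of length $B$ for each stretch before, between and after them. A nondeterministic walk through the skeleton checks in polynomial space that these contexts and actions can be visited in order, ending in $\alpha$.

Each $\Phi_q$ is given by the finite exponential series of a nilpotent matrix of order $d+1$, so it has polynomial size. With fresh variables for the durations and the intermediate values, the flows, guards, updates and $\rho$ form an existential real sentence of polynomial size. It can be checked in PSPACE. As in (2), a plan exists exactly when both checks succeed for some guess, and NPSPACE equals PSPACE. Hardness holds already without temporal fluents (Bylander 1994). ∎

## 6 Comparison with Previous Approaches

Within SC, the closest decidability result is that of Hofmann, Schupp, and Lakemeyer (2026). They treat finite domains with clocks that can be tested and reset without limit. De Giacomo, Lespérance, and Patrizi (2016) treat infinite domains without continuous change. Corollary 1 allows infinite bounded domains and trajectories of arbitrary polynomial degree, at the price of bounding the numeric actions.

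For hybrid automata with repeated tests and resets, Henzinger et al. (1998) show that very small departures from clocks cause undecidability. Decidability can be recovered by reinitializing the continuous state at every transition (Lafferriere, Pappas, and Sastry 2000), or by bounding time in rectangular automata with nonnegative rates (Brihaye et al. 2011). Our ordinary actions retain the whole continuous state, and time is unbounded. Planners such as that of Cashmore et al. (2016) allow more general domains and search over an increasing number of time points. For tame theories, Theorem 2 bounds the number of distinct time points needed.

Switching without guards has been studied for constant rates by Alur, Trivedi, and Wojtczak (2012), who also allow a convex safety constraint. Ouaknine et al. (2019) prove that membership in a semigroup generated by matrix exponentials is decidable for commuting matrices and undecidable in general. Tame flows need not commute. Our undecidability proof, like theirs, starts from Hilbert's tenth problem, and it uses only three strata of polynomial trajectories.

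Each half of tameness has its own history. Chains with one switched coefficient belong to linear control, where bounds on switching are classical; see Sussmann (1979) for a nonlinear extension and Dantam and Pouly (2021) for decidability. Chains of length two correspond to two-step nilpotent groups. Gurvits (1995) bounds the number of switches for two modes, as recounted by Liberzon (2023). Abels and Vinberg (2019) and Podobryaev (2022) describe the attainable set for three modes. Theorem 2 preserves both kinds of chain simultaneously, which the dichotomy requires. It also keeps the given order of actions, which is what allows an arbitrary skeleton. Fuller (1963) already showed that deeper systems can require infinitely many switches for optimality.

Three techniques in our proofs come from earlier work. Bounding switches through the second variation is due to Agrachev and Gamkrelidze (1990). Obtaining multipliers from a quadratic penalty follows McShane (1973). Extracting integers from the equality cases of an inequality is the strategy that Hatami and Norine (2011) use for graph densities. To our knowledge, the combined retiming bound and the resulting dichotomy are new.

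## 7 Modeling Diophantine Equations

A theory without numeric actions cannot inspect its fluents during a plan, and it has no counter that an action could increment. We show that the goal alone can force a duration to be an integer.

Consider a point $(x,y)$ that starts at $(3,0)$. In each context it either *moves*, with velocity $(\xi,\zeta)\in\{-1,1\}^2$, or *rests*, with $(\xi,\zeta)=(0,0)$. Let $\chi$ be $1$ when it moves and $0$ when it rests. The numbers $\xi,\zeta,\chi$ depend only on the context, so the following rates are affine:

$$\dot x=\xi,\quad \dot y=\zeta,\quad \dot\theta=\chi,\quad \dot z=6\chi-4(x\zeta-y\xi)+(1-\chi)(9-6x).\tag{3}$$

Initially $\theta=z=0$. A *lap* is a counterclockwise circuit of the square $|x|+|y|=3$, starting and ending at $(3,0)$. It takes $12$ time units.

**Lemma 1.** *Suppose that a schedule ends at time $T$ with the point at $(3,0)$, and let $V=\int_0^T(x^2+y^2)\,dt$. Then $V+z(T)\ge0$. If equality holds, then $\theta(T)\in12\mathbb N$. Equality does hold if the point makes whole laps and rests only at $(3,0)$.*

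*Proof.* The function $\varphi(x,y)=xy(|y|-|x|)/3$ is continuously differentiable, with

$$\varphi_x=\tfrac13y(|y|-2|x|),\qquad \varphi_y=\tfrac13x(2|y|-|x|).$$

Put $h=x^2+y^2+\dot z+\frac{d}{dt}\varphi(x,y)$. The path is closed, so $\int_0^Th\,dt=V+z(T)$.

While the point rests, $h=(x-3)^2+y^2\ge0$. While it moves, $xy=0$ at only finitely many instants. At the other instants, put $a=|x|>0$, $b=|y|>0$, $\epsilon_1=\xi\operatorname{sgn}y$ and $\epsilon_2=-\zeta\operatorname{sgn}x$. Then

$$h=a^2+b^2+6+\tfrac13\epsilon_1\,b(b-2a+12)+\tfrac13\epsilon_2\,a(a-2b+12).$$

The four cases are as follows.

| $(\epsilon_1,\epsilon_2)$ | $h$ |
|---|---|
| $(-1,-1)$ | $\frac23(a+b-3)^2$ |
| $(-1,+1)$ | $\frac43a^2+4a+\frac23(b-3)^2$ |
| $(+1,-1)$ | $\frac43b^2+4b+\frac23(a-3)^2$ |
| $(+1,+1)$ | $\frac43(a^2-ab+b^2)+4(a+b)+6$ |

The last three are positive. The first vanishes exactly on the square, and its signs describe counterclockwise motion. This proves the inequality and the last assertion.

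If equality holds, the piecewise continuous function $h$ vanishes at all but finitely many instants. All motion is then counterclockwise along the square. Each side takes $3$ time units and the path is closed, so the total time in motion is a multiple of $12$. ∎

It remains to read $V$ from the final values of fluents. Write S for a switched edge and F for a fixed one, and list the edges of a path starting from the source.

**Theorem 4.** *For each of the patterns SSF, SFS and FSS there is a rate theory with the following properties. It has a propositional skeleton, a complete initial state, affine rates and no numeric actions, and every action is always possible. Its dependency paths have length at most three, and all those of length three have the given pattern. For this theory, $\mathcal D\models\Diamond\rho$ is undecidable for conjunctions $\rho$ of linear equations.*

*Proof.* Add to (3) the fluents in the appropriate row below. They start at $0$, except that $W$ starts at $9$. The last column is evaluated at time $T$, assuming that the point ends at $(3,0)$.

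| Pattern | Rates | $V$ |
|---|---|---|
| SSF | $\dot W=2\xi x+2\zeta y,\ \ \dot v=W$ | $v$ |
| SFS | $\dot X=x,\ \ \dot Y=y,\ \ \dot v=\xi X+\zeta Y$ | $3X-v$ |
| FSS | $\dot c=1,\ \ \dot X=\xi c,\ \ \dot Y=\zeta c,\ \ \dot v=\xi X+\zeta Y$ | $9c-6X+2v$ |

In the first row, $W=x^2+y^2$. In the second and third rows, respectively, the expressions

$$xX+yY-v\qquad\text{and}\qquad c(x^2+y^2)-2(xX+yY)+2v$$

start at $0$ and have derivative $x^2+y^2$. This justifies the last column. In each case $V$ is a linear function of final values.

Take one copy of these fluents for each unknown $n_j$ of the system $\mathcal S$ in Section 2.2. There are $4\nu$ contexts. In context $(j,\xi,\zeta)$, point $j$ moves with velocity $(\xi,\zeta)$ and all other points rest. For each context there is an action, always possible, that makes it current. Fix any context as the initial one.

For each equation $n_an_b=n_c$, add a fluent $\pi_{ab}$ with initial value $0$ and rate $\chi_a\theta_b+\chi_b\theta_a$. Then $\pi_{ab}=\theta_a\theta_b$ at all times. Paths ending in $\pi_{ab}$ or in a fluent of (3) have length at most two, so the dependency paths are as stated.

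Given $e$, the goal $\rho$ consists of

$$x_j=3,\quad y_j=0,\quad V_j+z_j=0\quad(1\le j\le\nu),\qquad\theta_1=12e,$$

together with $\theta_a=12$, $\theta_a+\theta_b=\theta_c$ or $\pi_{ab}=12\theta_c$ for each equation of $\mathcal S$, according to its form.

If a plan achieves $\rho$, then Lemma 1 shows that the numbers $n_j=\theta_j/12$ are natural. They solve $\mathcal S$ with $n_1=e$. Conversely, given such a solution, let each point $j$ in turn make $n_j$ laps. By Lemma 1 this achieves $\rho$. ∎

A deadline does not restore decidability.

**Corollary 3.** *For a fixed rate theory with affine rates, no numeric actions and profiles at most $(3,2)$, it is undecidable whether a given quantifier-free polynomial goal can be reached by time $1$.*

*Proof.* Modify the SSF theory so that all fluents start at $0$, in an extra context that no action can re-enter. In this context every point has velocity $(\xi,\zeta)=(3,0)$, every $\chi_j$ is $0$, and a new fluent $\ell$ has rate $1$. Elsewhere $\ell$ has rate $0$. Replace each $z$ by fluents $z^{(1)},z^{(2)},z^{(3)}$, which have rate $0$ in the opening context and rates $x\zeta-y\xi$, $1-\chi$ and $(1-\chi)x$ afterwards.

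The opening phase leaves each point at $(3\ell,0)$ and contributes $3\ell^3$ to $v$. Let the goal require $\ell>0$ and, for each point, $(x,y)=(3\ell,0)$ and

$$v-3\ell^3+6\ell^2\theta-4\ell z^{(1)}+9\ell^2z^{(2)}-6\ell z^{(3)}=0.$$

After positions and time are divided by $\ell$, this is the equality in Lemma 1 for the rest of the plan. Hence $\theta_j\in12\ell\,\mathbb N$. Replace $12$ by $12\ell$ in the remaining goal equations. A plan again yields a solution of $\mathcal S$ with $n_1=e$. A solution yields a plan of duration $\ell(1+12\sum_jn_j)$, which is at most $1$ for small $\ell$. ∎

## 8 Conclusion

For stratified polynomial rates with boundedly many numeric actions, the profile $(3,2)$ is the only obstruction to decidability among downward closed classes. In tame theories, polynomially many waiting periods suffice, and reachability reduces to reasoning about the skeleton together with real arithmetic. This gives a family of decidable cases that joins bounded action theories with continuous change.

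Several questions remain. We have not tried to optimize the exponent in Theorem 2, and a much smaller bound would be useful to planners. The retiming relies on simultaneous actions, so exact goals under strictly increasing action times need a separate analysis. It would also be valuable to know how the boundary moves when convex constraints must hold throughout a plan.

## Appendix: Proof of Theorem 2

### Preliminaries

Let $T$ be the total duration of the given schedule. If $T=0$ there is nothing to prove. If $m=1$, we give the whole duration to the first step. Assume from now on that $T>0$ and $m\ge2$.

For a schedule, let $u_a(t)$ be $1$ when context $a$ is active and $0$ otherwise. Define

$$M_{a,l}(t)=\int_0^t r^l\,u_a(r)\,dr,\qquad P_{ab}(t)=\int_0^t u_b(r)\,M_{a,0}(r)\,dr .$$

Let $F$ be the vector consisting of the numbers $M_{a,l}(T)$ for $0\le l<D$ and the numbers $P_{ab}(T)-P_{ba}(T)$ for $a<b$. It has

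$$\kappa=mD+\tfrac12m(m-1)$$

coordinates. For a fixed word, each coordinate is a polynomial in the durations.

**Lemma 2.** *In a tame theory of depth at most $D$, two schedules with the same $F$ produce the same final vector from every initial vector.*

*Proof.* Assign *basic functions* to the tame profiles as follows. The profile $(n,0)$ has $t^n$. The profile $(n,1)$ has the functions $t^jM_{a,l}(t)$ with $j+l+1=n$. The profile $(2,2)$ has the functions $P_{ab}(t)$. We show by induction on $i$ that $f_i(t)$ is a linear combination of basic functions of its profiles, with coefficients that do not depend on the schedule.

The initial value contributes a constant, which has profile $(0,0)$. In the rate of $f_i$, substitute the representations of the lower fluents, write each switched coefficient as $\sum_ac(a)u_a(t)$, and expand. By (1), each resulting product corresponds to a profile $(n,k)$ of $f_i$. Up to a constant factor, there are four cases.

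- If $k=0$, the product is $t^{n-1}$, with integral $t^n/n$.
- If $k=1$ and the coefficient is switched, the product is $u_at^{n-1}$, with integral $M_{a,n-1}$.
- If $k=1$ and the coefficient is fixed, the product is $t^jM_{a,l}$ with $j+l+2=n$. Its integral is $(t^{j+1}M_{a,l}-M_{a,j+l+1})/(j+1)$.
- If $k\ge2$, tameness forces $(n,k)=(2,2)$. The coefficient is then switched, and the product is $u_bM_{a,0}$, with integral $P_{ab}$.

This completes the induction. Finally, $T=\sum_aM_{a,0}(T)$ and $P_{ab}+P_{ba}=M_{a,0}M_{b,0}$. Thus $F$ determines the value at $T$ of every basic function that occurs. ∎

It therefore suffices to find durations for the given word that have the same $F$ and at most $B$ nonzero entries. We obtain them as a limit of minimizers of a penalized objective. Steps I–III show that a schedule with many switches has many independent directions of negative curvature. Step IV shows that a minimizer has few.

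### Derivation

**I. The second variation.** Consider a word $a_0a_1\dots a_L$ whose consecutive letters differ, with switching times

$$0=t_0<t_1<\dots<t_L<t_{L+1}=T.$$

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Switch $k$ has *type* $(a_{k-1},a_k)$ and *vector* $w_k=e_{a_{k-1}}-e_{a_k}$. Given polynomials $p_1,\dots,p_m$ and an antisymmetric bilinear form $J$ on $\mathbb R^m$, put

$$\Lambda=\sum_a\int_0^Tp_au_a\,dt+\sum_{a<b}J(e_a,e_b)\big(P_{ab}(T)-P_{ba}(T)\big).\tag{4}$$

In terms of the durations $\sigma_i=t_{i+1}-t_i$, the second sum equals $\sum_{i<j}\sigma_i\sigma_jJ(e_{a_i},e_{a_j})$.

Replace each $t_k$ by $t_k+\delta_k$, where $\delta_0=\delta_{L+1}=0$. The part of $\Lambda$ that is quadratic in $\delta$ is

$$Q(\delta)=\sum_{k}g_{a_{k-1}a_k}(t_k)\,\delta_k^2+\sum_{k<l}J(w_k,w_l)\,\delta_k\delta_l,\tag{5}$$

where

$$g_{ab}(t)=\tfrac12(p_a-p_b)'(t)-J(e_a,e_b).$$

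Indeed, the integrals in (4) contribute $\frac12(p_{a_{k-1}}-p_{a_k})'(t_k)\delta_k^2$ for each $k$. The second sum contributes

$$\sum_{i<j}(\delta_{i+1}-\delta_i)(\delta_{j+1}-\delta_j)J(e_{a_i},e_{a_j}).$$

Here $\delta_k^2$ arises only from $(i,j)=(k-1,k)$, with coefficient $-J(e_{a_{k-1}},e_{a_k})$. For $k<l$, the product $\delta_k\delta_l$ arises from $i\in\{k-1,k\}$ and $j\in\{l-1,l\}$, with total coefficient $J(w_k,w_l)$. When $l=k+1$ the pair $i=j=k$ is absent from the sum, but it would contribute zero.

**II. Closed walks.** Let $b_0,b_1,\dots,b_r=b_0$ be a sequence of contexts, and put $v_j=e_{b_{j-1}}-e_{b_j}$. Then, for every $t$,

$$\sum_{j=1}^rg_{b_{j-1}b_j}(t)=-\sum_{j<l}J(v_j,v_l).\tag{6}$$

On the left, the derivatives telescope and leave $-\sum_jJ(e_{b_{j-1}},e_{b_j})$. On the right, we use $\sum_{j<l}v_j=e_{b_0}-e_{b_{l-1}}$ for each $l$, and $\sum_lv_l=0$. These give

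$$\sum_{j<l}J(v_j,v_l)=-\sum_lJ(e_{b_{l-1}},v_l)=\sum_lJ(e_{b_{l-1}},e_{b_l}),$$

which proves (6).

**III. A negative direction in every long window.** *Suppose that $4m^7$ consecutive switches lie in an interval $I$ on which no $g_{ab}$ with $a\ne b$ vanishes. Then there is a vector $\delta$, supported on these switches, with*

$$\sum_k\delta_kw_k=0\qquad\text{and}\qquad Q(\delta)<0.\tag{7}$$

Call a type positive or negative according to the sign of its function $g$ on $I$. If two of the switches have the same negative type, assign them the values $1$ and $-1$. Their cross term in (5) vanishes by antisymmetry, so (7) holds.

Otherwise, fewer than $m^2$ of the switches are negative. Divide the switches into $4m^6$ consecutive blocks of size $m$. More than $4m^6-m^2$ blocks contain only positive switches.

Each such block visits $m+1$ letters, so some of its consecutive switches form a closed walk of length $r\le m$. Let $\Gamma$ be the constant value of (6) for this walk. Every summand on the left is positive throughout $I$. Hence $\Gamma>0$, and each summand is at most $\Gamma$ throughout $I$. The right side has fewer than $m^2/2$ terms, so one of them satisfies $|J(v_j,v_l)|>2\Gamma/m^2$.

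Label the block with the types of these two switches. Write $v,v'$ for their vectors and $g,g^*$ for their functions. These depend only on the label, and with $\beta=|J(v,v')|>0$ we have

$$0<g(t),\ g^*(t)<\tfrac12m^2\beta\qquad\text{for all }t\in I.\tag{8}$$

There are at most $m^2(m-1)^2\le m^4-m^2$ labels, and $4m^6-m^2\ge4m^2(m^4-m^2)$. Thus some label occurs on at least $4m^2$ blocks. Take $4m^2$ of these in temporal order, and split them into four consecutive groups of $m^2$.

Choose $\eta\in\{-1,1\}$ with $\eta J(v,v')=-\beta$. In each selected block, give one of its two labelled switches a nonzero value:

| Group | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Vector of the switch | $v$ | $v'$ | $v$ | $v'$ |
| Value of $\delta$ | $1$ | $\eta$ | $-1$ | $-\eta$ |

All other entries of $\delta$ are zero, so $\sum_k\delta_kw_k=0$. In (5), nonzero cross terms come only from the pairs of groups $(1,2)$, $(1,4)$, $(2,3)$ and $(3,4)$. Together they give

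$$m^4\,\eta J(v,v')\,(1-1+1+1)=-2m^4\beta .$$

By (8), the $4m^2$ diagonal terms add up to less than $2m^4\beta$. Hence $Q(\delta)<0$.

**IV. Penalized minimizers have few switches.** Return to the given word $q_1\dots q_N$ with durations $\tau$. Let

$$\Delta=\Big\{\sigma\in\mathbb R^N_{\ge0}:\ \sum_i\sigma_i=T\Big\},\qquad G=\sum_{a=1}^ma\,M_{a,D}(T).$$

For a positive integer $C$, let $\sigma^C$ minimize

$$E(\sigma)=G(\sigma)+C\,\|F(\sigma)-F(\tau)\|^2$$

over the compact set $\Delta$. Delete its steps of duration zero, and merge adjacent steps with equal contexts. This gives a word $a_0\dots a_L$ with switching times as in Step I.

Every choice of switching times for this shorter word is realized by a point of $\Delta$: give the whole duration of each merged step to its first original step. So we may assume that $\sigma^C$ has exactly $L+1$ nonzero entries. For the same reason, $(t_1,\dots,t_L)$ is an interior local minimum of $E$ as a function of the switching times.

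Put $\lambda=2C(F(\sigma^C)-F(\tau))$ and $\Lambda=G+\lambda\cdot F$. This has the form (4), with $p_a(t)=a\,t^D+{}$terms of lower degree. Let $F'$ be the derivative of $F$ with respect to the switching times. The quadratic part of $E$ at the minimum is

$$Q(\delta)+C\,\|F'\delta\|^2,$$

and it must be nonnegative. Therefore $Q\ge0$ on $\ker F'$, a subspace of codimension at most $\kappa$.

Since $D\ge2$, each $g_{ab}$ with $a\ne b$ has degree exactly $D-1$. This is the purpose of $G$. Also $g_{ba}=-g_{ab}$, so these polynomials have at most $Z=\frac12(D-1)m(m-1)$ zeros altogether.

Form $\lfloor L/(4m^7)\rfloor$ disjoint windows of $4m^7$ consecutive switches. Their closed time spans are disjoint, so at most $Z$ of them contain a zero. Suppose that $\kappa+1$ windows contain none. Step III gives vectors $\delta^{(0)},\dots,\delta^{(\kappa)}$ satisfying (7), with disjoint supports in temporal order. For $i<j$, the cross term between $\delta^{(i)}$ and $\delta^{(j)}$ in (5) is

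$$J\Big(\sum_k\delta^{(i)}_kw_k,\ \sum_l\delta^{(j)}_lw_l\Big)=0.$$

So $Q$ is negative definite on their span. This span has dimension $\kappa+1$ and therefore meets $\ker F'$ in a nonzero vector, which is a contradiction.

It follows that

$$\Big\lfloor \frac{L}{4m^7}\Big\rfloor\le\kappa+Z=\tfrac12Dm(m+1)\le Dm^2-1 .$$

Hence $L+1\le4Dm^9=B$, independently of $C$.

**V. Passing to the limit.** Comparing $\sigma^C$ with $\tau$ gives

$$C\,\|F(\sigma^C)-F(\tau)\|^2\le G(\tau)-G(\sigma^C)\le2\max_\Delta|G| .$$

Thus $F(\sigma^C)\to F(\tau)$ as $C\to\infty$. The points of $\Delta$ with at most $B$ nonzero entries form a compact set, so a subsequence of $\sigma^C$ converges to such a point $\tau'$. By continuity, $F(\tau')=F(\tau)$.

The construction of $\tau'$ used only the schedule, $m$ and $D$. By Lemma 2, $\tau'$ and $\tau$ produce the same final vector in every tame theory with $m$ contexts and depth at most $D$, from every initial vector. ∎
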